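# Limits of Compact Formulations for Provisioning Virtual Private Networks under Budgeted Traffic Uncertainty

Claude

*Autonomous unpublished manuscript*

We study how far the compact mixed-integer formulation of Altın, Amaldi, Belotti, and Pınar for robust Virtual Private Network (VPN) provisioning can be reduced. For every fixed uncertainty budget, we construct instances with $q$ terminals whose unique optimal VPN has $2^{\Omega(q^2)}$ independent cycles. These instances yield an unconditional lower bound for all exact linear mixed-integer formulations whose constraints do not depend on the link costs. For large $q$, and $n$ large in terms of $q$, some networks with at most $n$ links require either $n^{\Omega(q^2\log q)}$ inequalities or $2^{\Omega(q^2)}$ integer variables. With only $O(\sqrt{\log n})$ terminals, formulations of polynomial size can require $n/(\log n)^{O(1)}$ integer variables, which the original formulation matches up to a polylogarithmic factor. The exponent $q^2\log q$ is best possible for every budget, and the exponent $q^2$ is best possible for budget one.

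**Keywords:** virtual private networks; robust optimization; mixed-integer linear programs; extended formulations; lower bounds

## 1. INTRODUCTION

A Virtual Private Network (VPN) usually joins a small number of customer sites across a much larger backbone. Altın, Amaldi, Belotti, and Pınar [1] showed that the cheapest capacity reservation for uncertain traffic between these sites is the optimum of a compact linear mixed-integer program (MIP). Their program has binary variables on every link of the backbone, however few sites there are. In this article we ask how many integer variables are really needed.

We consider the problem *Rob-G* of [1], which uses the uncertainty model of Bertsimas and Sim [2]. A *network* consists of a connected undirected graph $G=(V,E)$ with $n$ edges, a set $Q\subseteq V$ of $q$ terminals, an integer budget $\Gamma\ge1$, and demand data. Each ordered pair $i$ of distinct terminals has a nominal demand $d'_i$ and a deviation $\hat d_i$, with $0\le\hat d_i\le d'_i$. Pairs with $d'_i=0$ play no role, and $S$ denotes the set of the others. For $K\subseteq S$, let $\Delta(K)$ be the sum of the $\min\{\Gamma,|K|\}$ largest deviations in $K$, and put

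$$f(K)=\sum_{i\in K}d'_i+\Delta(K).\tag{1}$$

Both $\Delta$ and $f$ are monotone and subadditive. A *routing* assigns one path to each pair in $S$. Its *reservation* on edge $e$ is $x_e=f(K_e)$, where $K_e$ is the set of pairs using $e$, and its VPN is the union of its paths. Given costs $c\ge0$, the problem is to minimize $c\cdot x$. We denote the optimal value by $\mathrm{OPT}(c)$.

A *formulation* for a network is a finite system of linear equations and inequalities in $x$ and in auxiliary variables, with some variables required to be integer. For every $c\ge0$, the minimum of $c\cdot x$ over its solutions must be attained and equal $\mathrm{OPT}(c)$. The system may depend on the network in any way, but not on $c$. Proposition 2 of [1] gives a formulation with $O(nq^2)$ inequalities and $2nq(q-1)$ binary variables.

The closest earlier results that we know of are the following:

- In the symmetric hose model some optimal VPN is a tree [10], as the experiments in [1] suggested. With no uncertainty, one can use shortest paths that pairwise meet in at most one subpath, which gives $O(q^4)$ branch nodes (see [7]).
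- *Rob-G* is NP-hard for $\Gamma=1$ [1]. The minimum distance preserver problem, which corresponds to $\Gamma=1$ with tiny equal deviations, is W[1]-hard in the number of terminals [19]. These results concern running time.
- Formulations of polynomial size need nearly linearly many integer variables for matching and traveling salesman problems [4], and for stable set and knapsack problems [18]. These bounds do not address a small parameter such as $q$.

We first show that an optimal robust VPN can be exponentially more intricate than its set of terminals. For fixed $\Gamma$, it can have $2^{\Omega(q^2)}$ independent cycles (cf. Proposition 3). The same construction forces a few demands to solve exponentially many independent subproblems along their way.

This leads to our main result (cf. Proposition 7). For fixed $\Gamma$ there are constants $\alpha,C>0$ such that, whenever $q\ge C$, $1\le m\le2^{\alpha q^2}$, and $n\ge q^Cm$, some network with at most $q$ terminals and at most $n$ edges has the following property:

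> Every formulation with at most $m$ integer variables has at least $(n/m)^{\alpha q^2\log q}$ inequalities.

The bound allows general integer variables and needs no complexity assumption. The examples satisfy $\hat d\le d'$, but their demands differ greatly in magnitude.

We also give formulations that match the bound (cf. Propositions 8–10). For $\Gamma=1$ they reveal a threshold at $q=\Theta(\sqrt{\log n})$. If $q=o(\sqrt{\log n})$, a compact formulation needs only $n^{o(1)}$ binary variables. Once $q$ exceeds a suitable multiple of $\sqrt{\log n}$, the worst-case number of integer variables is $n$, up to polylogarithmic factors.

Section 2 contains the construction, Section 3 the lower bound, and Section 4 the matching formulations. Section 5 lists some open questions. Throughout, $\log$ denotes the logarithm to base 2.

## 2. OPTIMAL VPNS WITH EXPONENTIALLY MANY CYCLES

### 2.1. Routing One Stream at a Time

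When demands have very different magnitudes, *Rob-G* behaves like a greedy process. A *system* consists of a connected graph with positive costs $c$, three nodes $s,o,t$, and numbers $\rho_1,\dots,\rho_j\in(0,1]$, where $j\ge2$. Stream 1 goes from $s$ to $o$, and streams $2,\dots,j$ go from $s$ to $t$.

The streams choose paths $P_1,\dots,P_j$ in this order. For stream $i$, an edge $e$ is *old* if an earlier stream uses it, and *new* otherwise. Its *price* is $c_e$ if it is old and $(1+\rho_i)c_e$ if it is new. Stream $i$ takes a path of least price.

The system is *rigid* if every $P_i$ is uniquely determined and $P_j$ is also the unique shortest $s$–$t$ path with respect to $c$. Since prices are positive, uniqueness among paths implies uniqueness among walks.

To turn a system into a network with budget $\Gamma$, take an integer $r$ with $r^2\ge j\Gamma$. Attach $r$ pendant terminals to each of $s,o,t$ by edges of cost one. Give each stream $\Gamma$ terminal pairs of its own, running from terminals at its origin to terminals at its destination. Each pair of stream $i$ has

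$$d'=\eta^i,\qquad \hat d=\rho_i\eta^i,$$

and all other demands are zero.

**Proposition 1.** *If the system is rigid and $\eta>0$ is small enough, the optimal routing is unique. Apart from the pendant edges, it sends every pair of stream $i$ along $P_i$.*

**Proof.** The pendant edges contribute a constant, so we ignore them. For small $\eta$, the deviations decrease with $i$. If $k_i(e)$ pairs of stream $i$ use $e$, then

$$x_e=\sum_i\eta^i\Big(k_i(e)+\rho_i\min\Big\{k_i(e),\big(\Gamma-\textstyle\sum_{l<i}k_l(e)\big)^+\Big\}\Big).$$

Thus the cost of a routing is a polynomial in $\eta$ whose $i$th coefficient depends only on streams $1,\dots,i$. There are finitely many routings, so for small $\eta$ an optimal one minimizes these coefficients lexicographically.

Suppose that the pairs of each stream $l<i$ follow $P_l$. The positive part above is then $0$ on old edges and $\Gamma$ on new ones. Hence the $i$th coefficient is the total price of the $\Gamma$ paths of stream $i$. It is least only when all of them equal $P_i$. ∎

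### 2.2. Cutting Corners

A *corner* of a rigid system is an internal node of $P_j$ whose two edges on $P_j$ were first used by different streams. No stream pays the higher price on both of these edges. A slight shortcut across the corner therefore attracts none of the existing streams, but it does attract a later stream with a small enough $\rho$. Taking the shortcut creates two new corners, as in Chaikin's scheme for drawing curves [5].

We need to place a prescribed graph inside each shortcut. A *pattern* is a connected graph $H$ with paths $R_1,\dots,R_k$, $k\ge1$, such that $R_i$ is the unique path with fewest edges between its ends $\sigma_i$ and $\tau_i$.

**Proposition 2.** *Consider a rigid system with $j$ streams, a set of $m$ of its corners, and a pattern $(H,R_1,\dots,R_k)$. The system can be extended to a rigid system with $j+k$ streams, at least $2m$ corners, and $m(|E(H)|+4k)$ more edges. The new graph contains $m$ disjoint copies of $H$. The paths $P_1,\dots,P_j$ are unchanged up to subdivision, and $P_{j+i}$ meets every copy exactly in $R_i$.*

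**Proof.** Put $a_l=4^la$ for $l=1,\dots,k$, where $a>0$ is so small that $a_k$ is less than half of every edge cost. At each chosen corner $v$, subdivide the two edges of $P_j$ by nodes $u_l$ before $v$ and $u'_l$ after $v$, both at distance $a_l$ from $v$. Add a node $\bar v$ and *spokes* $\bar vu_l$ and $\bar vu'_l$ of *index* $l$ and cost $a_l-\delta l$. Set

$$\rho_{j+i}=\frac{\delta}{2a_i},\qquad i=1,\dots,k.$$

We analyze this graph for small $\delta>0$, and then replace each $\bar v$ by $H$.

To *fold* a walk, replace $\bar v$ by $v$, and each spoke by the part of $P_j$ between $v$ and the other end of the spoke. At $\delta=0$, folding preserves length.

*The existing streams.* Let $i\le j$, and assume that the earlier paths are unchanged. All spokes are new for stream $i$, so at $\delta=0$ folding does not increase the price. Consider a path for this stream that visits some $\bar v$.

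If its fold is not $P_i$, it is strictly more expensive than $P_i$. If its fold is $P_i$, then $P_i$ uses both edges of $P_j$ at $v$. These edges were first used by different streams, so one of them is old for stream $i$. Folding then strictly decreases the price, and the path is again more expensive than $P_i$. Hence $P_i$ is the unique cheapest path at $\delta=0$, and it remains so for small $\delta>0$.

*The added streams.* At $\delta=0$, the prices for stream $j+i$ equal the lengths, and the cheapest paths are exactly those that fold onto $P_j$. For small $\delta$, we therefore need only compare these paths. At each chosen corner, such a path either follows $P_j$ or takes a shortcut $u_l\bar vu'_{l'}$.

All edges of $P_j$ are old. By induction on $i$, the old spokes are exactly those of index less than $i$. Using a spoke of index $l$ in place of its fold changes the price by

$$-\delta l\quad(l<i),\qquad\qquad \delta\big(\tfrac12\,4^{\,l-i}-l\big)+O(\delta^2)\quad(l\ge i).\tag{2}$$

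For $l=i$ the coefficient of $\delta$ is $\frac12-i<0$. It is strictly smaller than all other coefficients, because $-l\ge1-i$ for $l<i$, and $\frac12 4^b-b>\frac12$ for integers $b\ge1$. So the unique cheapest path uses the two spokes of index $i$ at every chosen corner.

The corresponding change in length is $-\delta l$ for every $l$. Thus the unique shortest path uses the spokes of index $k$, and it equals $P_{j+k}$. Fix $\delta>0$ small enough for all these conclusions, and such that the spoke costs are positive and every $\rho_{j+i}<1/|V(H)|$.

*Inserting the pattern.* Replace each $\bar v$ by a copy of $H$ whose edges cost $\gamma$. Attach the spoke from $u_l$ to $\sigma_l$ and the spoke from $u'_l$ to $\tau_l$. At $\gamma=0$, contracting the copies preserves the price of every walk. For small $\gamma>0$, induction on the streams shows that every cheapest path contracts to the path found above. The same holds for every shortest path.

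In particular, stream $j+i$ crosses each copy once, from $\sigma_i$ to $\tau_i$. If $R_i$ has $b$ edges, its price is at most $\gamma(1+\rho_{j+i})b<\gamma(b+1)$. Any other crossing has price at least $\gamma(b+1)$, so the stream follows $R_i$. The shortest path follows $R_k$, and the system is rigid.

Finally, all nodes $u_k$ and $u'_k$ are corners, since their spokes are first used by stream $j+k$ and their other edges by earlier streams. ∎

**Proposition 3.** *Suppose that $j=\lfloor\lfloor q/3\rfloor^2/\Gamma\rfloor\ge2$. There is an instance of* Rob-G *with budget $\Gamma$ and at most $q$ terminals whose unique optimal VPN has $2^{j-2}-1$ independent cycles.*

**Proof.** Start with the path $s,o,t$, unit costs, and $\rho_1=\rho_2=1$. This system is rigid, and $o$ is a corner. Apply Proposition 2 a total of $j-2$ times, with $H$ a single node and $k=1$, to sets of $1,2,4,\dots$ corners. Each treated corner adds three nodes and four edges, and hence one independent cycle. Every edge is used by some stream. Now apply Proposition 1 with $r=\lfloor q/3\rfloor$. ∎

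## 3. A LOWER BOUND FOR ALL FORMULATIONS

We now insert an expander at each of $m$ corners, and offer many equally cheap ways to realize each copy. A formulation must then describe $m$ independent choices, each of which is hard for linear programming.

### 3.1. The Hard Networks

Let $H=(W,F)$ be one of the connected 6-regular Ramanujan graphs of [16], with $h=|W|$ large. Its girth is at least $\frac14\log h$. Its second eigenvalue is at most $2\sqrt5$, so the cut $\delta(U)$ of a node set $U$ satisfies

$$|\delta(U)|\ge|U|/2\qquad\text{whenever }|U|\le h/2.\tag{3}$$

Consecutive orders in this family have bounded ratio.

We make $H$ into a pattern with $k=O(h/\log h)$ paths such that **every two-edge path of $H$ lies on some $R_i$**. Let $b=\lfloor\frac1{10}\log h\rfloor$. By the girth bound, a nonbacktracking walk with at most $b$ edges is the unique shortest path between its ends.

Form the digraph whose nodes are the oriented edges of $H$ and whose $30h$ arcs are the oriented two-edge paths. All in-degrees and out-degrees equal five, so the arcs split into directed cycles. Each cycle is a closed nonbacktracking walk, and has more than $b$ arcs. Cutting the cycles into pieces of at most $b-1$ arcs gives $k\le60h/(b-1)$ paths, as required.

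Create at least $m$ corners by $\lceil\log m\rceil$ doubling steps, as in Proposition 3. Insert the pattern at $m$ of them, and apply Proposition 1. We call the result the *base instance*. It has $2+\lceil\log m\rceil+k$ streams and a unique optimal routing, whose reservation we denote by $x^*$.

Next let $N$ be a power of two. A *labeling* is an element $\lambda$ of $\Lambda=\mathbb Z_N^F$. A *view* is a pair $(w,\nu)$ with $w\in W$ and $\nu\in\mathbb Z_N^{\delta(w)}$. Graphs built from views were used for the stable set problem in [9, 18]. We obtain the *lifted instance* by making the following replacements in each of the $m$ copies of $H$:

- Each node $w$ is replaced by its $N^6$ views.
- Each edge $e=ww'$ is replaced by the $N^{11}$ edges joining views $(w,\nu)$ and $(w',\nu')$ with $\nu_e=\nu'_e$.
- Each spoke ending at $w$ is replaced by one edge to each view of $w$.

The new edges are called *lifts* of the edges they replace, and have the same costs.

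Let $\chi(\lambda)$ be the 0–1 vector, indexed by views, that marks the restrictions of $\lambda$ to the sets $\delta(w)$. For each $w$, fix an edge $e(w)\in\delta(w)$. For each copy $j=1,\dots,m$, define a linear map $\varphi^j$ as follows: $\varphi^j(x)_{w,\nu}$ is the sum of $x$ over the lifts of $e(w)$ incident with $(w,\nu)$ in copy $j$, divided by $x^*_{e(w)}$. Write $\varphi=(\varphi^1,\dots,\varphi^m)$.

**Proposition 4.** *The images under $\varphi$ of the optimal reservations of the lifted instance are exactly the vectors $(\chi(\lambda^1),\dots,\chi(\lambda^m))$ with $\lambda^1,\dots,\lambda^m\in\Lambda$.*

**Proof.** Any $m$ labelings select a subgraph isomorphic to the base graph. Copying the optimal base routing into it gives a routing of cost $c\cdot x^*$ with the required image.

Conversely, project any routing of the lifted instance to walks in the base graph, and delete cycles from these walks. The part of the cost due to $\Delta$ does not increase, by subadditivity and monotonicity. The nominal part does not increase either, and it strictly decreases if anything is deleted. So the lifted optimum is $c\cdot x^*$. Moreover, an optimal routing projects, with no deletion, onto the optimal base routing, and every base edge $e$ satisfies

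$$\sum_{\bar e\text{ lift of }e}\Delta(K_{\bar e})=\Delta(K_e).\tag{4}$$

An edge $e$ in a copy of $H$ lies on at least two of the paths $R_i$, so $|K_e|\ge2\Gamma$. If these pairs were split among several lifts, the left side of (4) would include the $\Gamma$ largest deviations and at least one more. All their deviations are positive, so exactly one lift of $e$ is used.

Any two edges at $w$ are consecutive on some $R_i$. Their used lifts therefore end at the same view of $w$. The views selected in this way agree on common edges, and they define one labeling in each copy. ∎

### 3.2. A Matrix of Large Nonnegative Rank

Let $\mathcal L$ be the set of 0–1 vectors $\ell$ such that $\ell\cdot\chi(\lambda)\ge1$ for all $\lambda\in\Lambda$. Define

$$A(\ell,\lambda)=\ell\cdot\chi(\lambda)-\tfrac12,\qquad \ell\in\mathcal L,\ \lambda\in\Lambda.$$

The nonnegative rank $\operatorname{rank}_+A$ is the least number of nonnegative rank-one matrices with sum $A$.

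For a nonnegative function $\psi$ on $\{-1,1\}^F$, let $\deg_+\psi$ be the least $d$ such that $\psi$ is a sum of nonnegative functions of at most $d$ coordinates each. We use the following theorem of Kothari, Meka, and Raghavendra [14, Theorem 1.7]. There are constants $c_1,C_1>0$ such that, for every power of two $N\ge|F|^{C_1}$, some function $g:\mathbb Z_N^2\to\{-1,1\}$ satisfies

$$\operatorname{rank}_+\Big[\psi\big((g(\mu_e,\lambda_e))_{e\in F}\big)\Big]_{\mu,\lambda\in\Lambda}\ \ge\ N^{\,c_1(\deg_+(\psi+1/|F|)-8\deg\psi)}\tag{5}$$

for every nonnegative $\psi$ of mean one. Here $\deg\psi$ is the degree of $\psi$ as a multilinear polynomial.

As in [9, 18], we work with an unsatisfiable system of parity constraints. The degree argument below is that of Grigoriev [11].

**Proposition 5.** *There are absolute constants $\beta,C_2>0$ such that $\operatorname{rank}_+A\ge N^{\beta h}$ whenever $h\ge C_2$ and $N\ge h^{C_2}$.*

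**Proof.** Choose signs $\varepsilon_w$, $w\in W$, with product $-1$. Write $z_I=\prod_{e\in I}z_e$ and $\varepsilon_U=\prod_{w\in U}\varepsilon_w$. The function

$$\operatorname{viol}(z)=\sum_{w\in W}\frac{1-\varepsilon_wz_{\delta(w)}}2$$

counts the violated equations $z_{\delta(w)}=\varepsilon_w$. It is at least one, because $\prod_wz_{\delta(w)}=1$. Thus $\psi=(2\operatorname{viol}-1)/(h-1)$ is nonnegative, with mean one and degree six.

Define a linear functional $\tilde{\mathbb E}$ by setting $\tilde{\mathbb E}z_I=\varepsilon_U$ if $I=\delta(U)$ with $|U|<h/2$, and $\tilde{\mathbb E}z_I=0$ otherwise. Such a set $U$ is unique because $H$ is connected.

Let $J\subseteq F$ with $|J|\le h/10$. By (3), the sets $U$ with $|U|<h/2$ and $\delta(U)\subseteq J$ have size at most $h/5$. They are therefore closed under symmetric difference, and their equations $z_{\delta(U)}=\varepsilon_U$ are consistent. On functions of the coordinates in $J$, the functional $\tilde{\mathbb E}$ is the average over the solutions of these equations. Hence it is nonnegative on every nonnegative function of at most $h/10$ coordinates.

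On the other hand, $\tilde{\mathbb E}\operatorname{viol}=0$ and $|F|=3h$, so

$$\tilde{\mathbb E}\Big(\psi+\frac1{|F|}\Big)=-\frac1{h-1}+\frac1{3h}<0.$$

It follows that $\deg_+(\psi+1/|F|)>h/10$.

For $\mu\in\Lambda$, let $\ell_\mu$ mark the views $(w,\nu)$ with $\prod_{e\in\delta(w)}g(\mu_e,\nu_e)\ne\varepsilon_w$. Then $\ell_\mu\cdot\chi(\lambda)=\operatorname{viol}((g(\mu_e,\lambda_e))_e)$, so $\ell_\mu\in\mathcal L$. The matrix in (5) thus consists of rows of $A$, multiplied by $2/(h-1)$. We obtain $\operatorname{rank}_+A\ge N^{c_1(h/10-48)}$. ∎

### 3.3. Counting Integer Variables

We remove integrality by the slicing method of Cevallos, Weltge, and Zenklusen [4]. It rests on the flatness theorem [13]: for an absolute constant $C_0\ge1$, every nonempty compact convex set in $\mathbb R^p$ with no integer point has width at most $C_0p^2$ along some nonzero integer vector. Because our $m$ choices are independent, we lose only the $m$th root of the number of slices.

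**Proposition 6.** *Suppose that the lifted network has at most $n$ edges and has a formulation with $M$ inequalities and $p$ integer variables. With $D=3C_0h(p+1)^2$,*

$$(M+n+2p+1)\,(4h\ln N)\,D^{p/m}\ \ge\ \operatorname{rank}_+A.\tag{6}$$

**Proof.** Let $X$ be the convex hull of all reservations plus the nonnegative orthant. By separation, every solution of the formulation has $x\in X$. Each vertex of $X$ is the unique minimizer of some nonnegative cost vector, so it occurs in a solution.

Let $c>0$ be the cost vector of the lifted instance. The face of $X$ on which $c\cdot x=\mathrm{OPT}(c)$ is the convex hull of the optimal reservations. The vectors in Proposition 4 are 0–1 vectors, so they are the vertices of the image of this face under $\varphi$. Each is therefore the image of a vertex of $X$. For every tuple in $\Lambda^m$, choose one solution of the formulation that corresponds to it in this way.

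Add the constraints

$$c\cdot x=\mathrm{OPT}(c),\qquad x\ge0,\qquad \sum_\nu\varphi^j(x)_{w,\nu}=1\quad\forall\,j,w,$$

together with upper and lower bounds on the integer variables that retain all chosen solutions. Dropping integrality gives a polyhedron $R$ with at most $M'=M+n+2p$ inequalities. Call a point of $R$ *integral* if its $p$ designated coordinates are integers. For all $\ell\in\mathcal L$ and all $j$, the function $\ell\cdot\varphi^j$ is at most $h$ on $R$, and at least one at integral points.

We claim that the integral points are covered by at most $D^p$ intersections of $R$ with affine subspaces, called *slices*, on each of which

$$\ell\cdot\varphi^j\ge\tfrac12\qquad\forall\,\ell\in\mathcal L,\ \forall\,j.\tag{7}$$

This is clear for $p=0$. For $p\ge1$, consider the projection of $R$ onto the integer coordinates, which is a polytope.

Suppose that its width along some nonzero integer vector is at most $2hC_0p^2$. We may take this vector to be primitive. The integral points then lie in at most $2hC_0p^2+1\le D$ hyperplanes. In each of them, a unimodular change of coordinates leaves $p-1$ integer variables, and we use induction.

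Otherwise, let $y\in R$ and $\theta=1/(2h)$. By the flatness theorem, $(1-\theta)y+\theta R$ contains an integral point of $R$. Hence $(1-\theta)\,\ell\cdot\varphi^j(y)+\theta h\ge1$. So (7) holds on all of $R$, and the claim follows.

Some slice $R'$ contains the chosen solutions of at least $D^{-p}|\Lambda|^m$ tuples. Let $\Lambda_j$ be the set of $j$th components of these tuples. Since $\prod_j|\Lambda_j|\ge D^{-p}|\Lambda|^m$, some $j$ satisfies

$$|\Lambda_j|\ge D^{-p/m}|\Lambda|.$$

We now argue as Yannakakis [21]. By (7) and Farkas' lemma, each function $\ell\cdot\varphi^j-\frac12$ agrees on $R'$ with a nonnegative combination of the $M'$ slacks and the constant one. Evaluating at the chosen solutions shows that the columns of $A$ indexed by $\Lambda_j$ have nonnegative rank at most $M'+1$.

The same bound holds for each translate $\Lambda_j+\mu$, because translation permutes the views and preserves $\mathcal L$. A given labeling is missed by $T$ independent random translates with probability at most $\exp(-TD^{-p/m})$. As $\ln|\Lambda|=3h\ln N$, at most $(4h\ln N)D^{p/m}$ translates suffice to cover $\Lambda$. Adding their nonnegative ranks gives (6). ∎

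**Proposition 7.** *For every $\Gamma\ge1$ there are constants $\alpha,C>0$ with the following property. Let $q,m,n$ be integers with*

$$q\ge C,\qquad 1\le m\le2^{\alpha q^2},\qquad n\ge q^Cm.$$

*There is a network with budget $\Gamma$, at most $q$ terminals, and at most $n$ edges for which every formulation with at most $m$ integer variables has at least*

$$(n/m)^{\alpha q^2\log q}$$

*inequalities. If $n$ is large enough in terms of $q$, the same bound holds with up to $m\log n/\log\log n$ integer variables.*

**Proof.** Take $\alpha\le1/(40\Gamma)$, and take $C$ large enough for the estimates below. By Section 3.1, we can choose $H$ with $h=\Theta(q^2\log q)$ nodes and $k\le q^2/(40\Gamma)$ paths, where the implied constants depend only on $\Gamma$. The number of streams is

$$2+\lceil\log m\rceil+k\le\lfloor q/3\rfloor^2/\Gamma,$$

so $q$ terminals suffice.

Let $N$ be the largest power of two with $mN^{12}\le n$. Then $N\ge(n/m)^{1/13}\ge\max\{h^{C_2},20h\}$. Since $q,k\le h$, the number of edges in the lifted network is at most

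$$q+2+8m+m(2k+2kN^6+3hN^{11})\le mN^{12}\le n.$$

If $p\le m$, then $D^{p/m}\le D\le n^4$. If $p\le m\log n/\log\log n$ and $n$ is large in terms of $q$, then $D\le(\log n)^3$, and again $D^{p/m}\le n^4$. In both cases $p\le n$ and $4h\ln N\le n$. Propositions 5 and 6 give

$$(M+1)\,n^7\ge N^{\beta h}.$$

Because $m\le2^{q^2}$ and $n/m\ge2$, we have $n\le(n/m)^{1+q^2}$. Therefore

$$M+1\ge(n/m)^{\beta h/13-7(1+q^2)}.$$

The exponent is $\Omega(q^2\log q)$, which proves the result for small enough $\alpha$. ∎

Two choices of parameters are of particular interest. First fix a large $q$, put $m=\lfloor2^{\alpha q^2}\rfloor$, and let $n$ grow. Every formulation then has $n^{\Omega(q^2\log q)}$ inequalities or more than $2^{\Omega(q^2)}\log n/\log\log n$ integer variables.

Second, take $q=\lceil\sqrt{(\log n)/\alpha}\,\rceil$ and $m=\lfloor n/q^C\rfloor$. A formulation with at most $m$ integer variables then has $n^{\Omega((\log\log n)^2)}$ inequalities. Polynomial size thus requires $n/(\log n)^{O(1)}$ integer variables. On these networks the formulation of [1] uses $O(n\log n)$.

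## 4. MATCHING FORMULATIONS

In this section $k=|S|<q^2$, and pair $i$ has ends $s_i,t_i$ and path $P_i$. A routing that is optimal for a small enough perturbation of $c$ is also optimal for $c$. When we look for an optimal routing of a special form, we may therefore assume that $c>0$ and that distinct edge sets have distinct costs.

### 4.1. Few Binary Variables

We use the standard logarithmic encoding of a choice (see [20]). Give the elements of a finite set $Y$ distinct 0–1 codes of length $\lceil\log|Y|\rceil$. A *selector* over $Y$ is a probability vector on $Y$ whose average code is required to equal a vector of binary variables. No 0–1 vector is a convex combination of others, so a selector is always a unit vector.

**Proposition 8.** *Let $\Gamma=1$. For every $c\ge0$, some optimal VPN has at most $4^k$ independent cycles. Every network has a formulation with $2^{O(q^2)}n$ inequalities and $2^{O(q^2)}\log n$ binary variables.*

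**Proof.** Order the pairs so that $\hat d_1\ge\dots\ge\hat d_k$. Take an optimal routing, and let $Z_i=P_1\cup\dots\cup P_i$. Cut $Z_i$ into *segments* at its nodes of degree at least three and at the ends of $P_1,\dots,P_i$. Each of these $i$ paths is a union of whole segments.

We claim that $P_{i+1}$ meets each segment of $Z_i$ in a connected set, if at all. Otherwise, two common nodes are joined by a part $B$ of the segment and by a different part $R$ of $P_{i+1}$. Let $K\subseteq\{1,\dots,i\}$ be the set of earlier pairs using the segment, and let $\hat d_K\ge\hat d_{i+1}$ be their largest deviation.

If $c(R)>c(B)$, move pair $i+1$ from $R$ to $B$. This lowers the nominal cost and raises no value $\Delta(K_e)$.

If $c(R)<c(B)$, move all pairs of $K$ from $B$ to $R$. This also lowers the nominal cost. The value $\Delta(K_e)$ falls by at least $\hat d_K-\hat d_{i+1}$ on $B\setminus R$, and rises by at most that amount on the cheaper set $R\setminus B$.

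After deleting cycles, either move contradicts optimality. This proves the claim.

If $Z_i$ has $b$ segments, then $P_{i+1}$ splits each into at most three and adds at most $b+1$ new ones. So $Z_{i+1}$ has at most $4b+1$ segments. Hence $Z_k$ has at most $4^k$ segments, and at most as many independent cycles.

For the formulation, create $4^k$ *slots* for each vector $\zeta\in\{-1,0,1\}^S$. A slot $\sigma$ with vector $\zeta^\sigma$ stands for an oriented segment, which pair $i$ traverses backward, not at all, or forward according to $\zeta^\sigma_i$. Let $K_\sigma$ be the support of $\zeta^\sigma$. The slot has two selectors $p^\sigma,\bar p^\sigma$ over $V$, and a nonnegative flow $y^\sigma$ with supply vector $p^\sigma-\bar p^\sigma$. We impose

$$\sum_\sigma\zeta_i^\sigma(p^\sigma-\bar p^\sigma)=\mathbf 1_{s_i}-\mathbf 1_{t_i}\qquad\forall\,i\in S,\tag{8}$$

$$x_{uv}=\sum_\sigma f(K_\sigma)\,(y^\sigma_{uv}+y^\sigma_{vu})\qquad\forall\,uv\in E.\tag{9}$$

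The routing above gives a solution of value $\mathrm{OPT}(c)$, in which each unused slot selects the same node twice.

Conversely, in any solution we may replace each flow by a shortest path between its two selected nodes, without raising the cost. By (8), the paths of the slots with $i\in K_\sigma$ connect $s_i$ to $t_i$. Subadditivity and (9) then give $c\cdot x\ge\mathrm{OPT}(c)$. There are $12^k$ slots, each with $O(n)$ inequalities and $2\lceil\log|V|\rceil$ binary variables. ∎

For larger $q$, it is better to apply the threshold argument of [2] to each edge.

**Proposition 9.** *For every $\Gamma$, every network has a formulation with $O(nq^4)$ inequalities and at most $n\lceil2\log q\rceil$ binary variables.*

**Proof.** With $\Pi=\{0\}\cup\{\hat d_i:i\in S\}$, linear programming duality gives

$$f(K)=\min_{\pi\in\Pi}\Big(\Gamma\pi+\sum_{i\in K}\big(d'_i+(\hat d_i-\pi)^+\big)\Big).\tag{10}$$

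Give each edge $e$ a selector $\theta_e$ over $\Pi$, and one parallel copy $(e,\pi)$ for each $\pi\in\Pi$. Each pair $i$ sends a unit flow, whose total amount $y^i_{e\pi}$ on $(e,\pi)$ is at most $\theta_{e\pi}$. Set

$$x_e=\sum_{\pi\in\Pi}\Big(\Gamma\pi\,\theta_{e\pi}+\sum_{i\in S}\big(d'_i+(\hat d_i-\pi)^+\big)y^i_{e\pi}\Big).$$

For fixed selectors, this separates into shortest path problems, which have single-path optima. Minimizing over the selectors gives $\mathrm{OPT}(c)$, by (10). ∎

### 4.2. No Integer Variables

It remains to check that the exponent $q^2\log q$ in Proposition 7 cannot be raised. As Feldmann and Marx [8] do for directed Steiner networks, we bound the treewidth of an optimal solution and apply dynamic programming, which we write as a linear program following [17].

The link between linear growth and treewidth is due to Campbell et al. [3], who prove a quadratic bound for unweighted graphs. It is applied to nearly shortest paths in [6]. We need edge lengths and a smaller bound, and we obtain both by region growing [15].

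**Proposition 10.** *For every $\Gamma$, every network has a formulation with no integer variables and at most $C(q)\,n^{O(q^2\log q)}$ inequalities, where $C(q)$ depends only on $q$.*

**Proof.** Let $Z$ be an optimal VPN, with each edge $e$ regarded as an interval of length $c_e>0$. Put $\kappa=8k$.

*Growth.* We show that a ball $B$ of radius $r$ about a node $z$ of $Z$ has total length at most $\kappa r$. Subdivide edges so that $B$ is a subgraph, and put $w_i=f(\{i\})$. For an integer $j$, let $B_j$ consist of the edges of $B$ on which the largest $w_i$ of a user lies in $[2^j,2^{j+1})$.

For every pair with $w_i<2^{j+1}$ that meets $B$, remove its path between its first and last nodes in $B$. This saves at least $2^jc(B_j)$. Reconnecting pair $i$ through $z$ costs at most $2rw_i$. By optimality,

$$c(B_j)\le2r\sum_{i:\,w_i<2^{j+1}}w_i2^{-j}.$$

Summed over $j$, each pair contributes less than $8r$, as required.

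*Separators.* Let $U$ be a set of nodes of $Z$. We find $O(\kappa\log\kappa)$ nodes whose removal leaves at most half of $U$ in each component. Let $r$ be the least radius of a ball about a node that contains more than half of $U$. If there is no such ball, or if $r=0$, the task is trivial.

The length of a ball is piecewise linear in its radius. At all but finitely many radii, its derivative is the number of points at that distance, and none of these points is a node. We use only such radii. Around the center of the chosen ball, some radius in $(r,2r)$ has at most $2\kappa$ points. Delete the edges containing them. The outside holds less than half of $U$, and the inside $Y$ has length at most $2\kappa r$.

While a component of $Y$ holds more than half of $U$, choose a node in it. Let $v(\rho)$ be the length of the ball of radius $\rho$ about this node, within the component. By the choice of $r$, the component reaches distance at least $r$. Thus $v(r/2)\ge r/2$, while $v(r)\le2\kappa r$. Integrating $v'/v$ gives a radius $\rho\in(r/2,r)$ with

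$$v'(\rho)\le(2/r)\ln(4\kappa)\,v(\rho).$$

Delete the edges containing points at distance $\rho$, and set aside the nodes of the ball. These include at most half of $U$, since $\rho<r$. The balls from different rounds are disjoint, so the rounds delete at most $4\kappa\ln(4\kappa)$ edges in total. One end of each deleted edge gives the separator.

Separators of this size for all $U$ imply that $Z$ has treewidth, and hence branchwidth, $O(\kappa\log\kappa)$ (see [12]). That is, $E(Z)$ can be split in two recursively, down to single edges, so that each set $J$ that arises has $O(\kappa\log\kappa)$ *boundary* nodes. These are the nodes incident with both $J$ and $E(Z)\setminus J$. Let $\omega=O(q^2\log q)$ be this bound plus $q$.

*The linear program.* A *request* $(i,\{u,v\})$ asks that pair $i$ connect the distinct nodes $u$ and $v$ of $G$. A *state* is a set of requests involving at most $\omega$ nodes. The goal state is $\Sigma^*=\{(i,\{s_i,t_i\}):i\in S\}$. There are two kinds of rules:

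- For $e\in E$ and $K\subseteq S$, the *edge rule* $(e,K)$ produces $\{(i,e):i\in K\}$.
- A *join rule* consumes $\Sigma_1,\Sigma_2$ and produces $\Sigma$. It is allowed if, for each $(i,\{u,v\})\in\Sigma$, the requests of pair $i$ in $\Sigma_1\cup\Sigma_2$, viewed as edges, connect $u$ to $v$.

Give each rule a variable $y\ge0$. Require production minus consumption to be one for $\Sigma^*$ and zero for every other state. Set $x_e=\sum_Kf(K)y_{e,K}$. There are at most $(|V|+1)^\omega2^{k\omega^2}$ states, so the size is as claimed.

Let $\operatorname{val}(\Sigma)$ be the minimum of $\sum_ec_ef(\{i:e\in E_i\})$ over edge sets $E_i$ that fulfill the requests of each pair $i$ in $\Sigma$. A join rule satisfies $\operatorname{val}(\Sigma)\le\operatorname{val}(\Sigma_1)+\operatorname{val}(\Sigma_2)$, and an edge rule produces a state of value at most $c_ef(K)$. Multiplying the equation of each state by its value and summing gives $c\cdot x\ge\operatorname{val}(\Sigma^*)=\mathrm{OPT}(c)$.

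For equality, assign a state to each set $J$ in the recursive splitting. It consists of all $(i,\{u,v\})$ such that $u$ and $v$ are terminals or boundary nodes of $J$, and are joined by a subpath of $P_i$ inside $J$. For $J=E(Z)$, use $\Sigma^*$ instead. A single edge $e$ corresponds to the rule $(e,K_e)$. Each split corresponds to a join rule, because a path can pass between the two parts only at their boundary nodes. Counting the uses of each rule gives a solution of value $\mathrm{OPT}(c)$. ∎

## 5. CONCLUDING REMARKS

A small number of terminals does not make an optimal robust VPN simple. Each additional group of $\Gamma$ demands can double its number of cycles. As a result, for fixed $\Gamma$, the compact formulation of [1] has nearly the least possible number of integer variables on some networks with only $O(\sqrt{\log n})$ terminals.

Three questions remain open. We proved the upper bound of Proposition 8 only for $\Gamma=1$, and its exchange argument does not extend directly to larger budgets. Our examples have $2^{\Omega(q^2/\Gamma)}$ cycles, so they give no information when $\Gamma$ is a fixed fraction of the number of pairs, as in the experiments of [1]. Finally, we do not know whether exponentially many integer variables are still needed when all positive demands and deviations are within a factor $q^{O(1)}$ of one another.
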